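# Grounding Datalog over Dioids: A Short Proof of the Submodular-Width Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Deep, Koutris, Roy and Tannen showed that a fixed Datalog program over a commutative dioid can be grounded in time and size $\widetilde O(n^{k-1}(m^{w}+n^{kw}))$. Here $m$ is the input size, $n$ is the size of the active domain, $k\ge1$ bounds the IDB arities, and $w$ is the submodular width of the program. The hard step of their proof is a call to the PANDA algorithm. We give a short, self-contained proof of the same theorem. We replace PANDA by one update rule on integer tuple weights, repeated for logarithmically many rounds. The total weight grows by only a constant factor, which bounds the cost. By the pigeonhole principle, each join tuple has a round in which the logarithms of the weights of its projections give an approximate polymatroid, which yields correctness. The proof needs no linear programming duality, proof sequences or data partitioning.

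## 1 Introduction

Datalog over semirings combines recursion with aggregation [3, 10]. The same rules compute reachability over the Boolean semiring and shortest paths over the tropical semiring. One way to run such a program is to *ground* it, that is, to turn the program and its input into a system of polynomial equations, and then to solve that system. Zhao et al. [14] showed that when addition is idempotent, the size of the grounding is controlled by the submodular width $w$ of the rules.

Their argument reduces to the PANDA algorithm of Abo Khamis, Ngo and Suciu [5], so a complete proof must include the analysis of PANDA. That analysis splits a query into disjunctive rules and obtains a Shannon-flow inequality for each by duality. It converts the inequality into a proof sequence, executes the sequence on partitioned data, and repairs the inequality with a reset lemma whenever a join is too large.

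Three simpler algorithms have appeared since. PANDAExpress [6] is also faster, but it still rests on duality, proof sequences and the reset lemma. Jaguar [1] and Guanaco [2] avoid these tools by partitioning the data recursively. Their stated running time on inputs of size $N$ is $O(N^{w+\epsilon})$, whereas the grounding theorem allows only a polylogarithmic loss.

**Our Contribution.** We prove the grounding theorem from the definitions, with only a polylogarithmic loss. The algorithm applies *every* projection and *every* join to a single table of weights, and scales each contribution down by a factor $r=\Theta(\log N)$. The scaling makes $r$ rounds affordable. Each weight can double only $O(\log N)$ times, so every join tuple has a round in which none of its projections doubles in weight. That round supplies a polymatroid, and the definition of submodular width then supplies a tree decomposition for the tuple. Different tuples may use different rounds, so the iteration need not converge and the data need not be split.

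## 2 Preliminaries

We work in the setting of [14]. Logarithms are to base 2.

***Dioids.*** A *dioid* $\sigma=(D,\oplus,\otimes,\mathbf 0,\mathbf 1)$ is a commutative semiring with $a\oplus a=a$. Both operations are monotone for the order in which $a\sqsubseteq b$ means $a\oplus b=b$. As in [14], $\sigma$ is $\omega$-complete and $\omega$-continuous. We use this only to know that least fixpoints exist.

***Tuples.*** Let $A\neq\emptyset$ be the active domain. A *tuple over* $X\subseteq[\ell]$ is an element of $A^X$, and tuples over different sets are different objects. We write $t_X$ for a projection, $()$ for the tuple over $\emptyset$, and $a\bowtie b$ for the union of two tuples that agree on their common variables. The *join* of relations $R_J\subseteq A^J$ consists of all $t\in A^{[\ell]}$ with $t_J\in R_J$ for every $J$.

***Programs.*** EDB predicates are input relations annotated by elements of $\sigma$, with $\mathbf 0$ for absent tuples. Each IDB predicate $T$ has one rule $T(\mathbf x_H)\leftarrow\varphi_1\oplus\varphi_2\oplus\cdots$, whose summands are *sum-product queries*

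$$\varphi(\mathbf x_H)=\bigoplus_{\mathbf x_{[\ell]\setminus H}}\ \bigotimes_{J\in\mathcal E}T_J(\mathbf x_J).$$

Each $T_J(\mathbf x_J)$ is an EDB or IDB atom with variable set $J$. The hypergraph $([\ell],\mathcal E)$ may have repeated edges, and every variable lies in some edge. The program denotes the least fixpoint of its rules.

***Groundings.*** A *grounding* is a system of polynomial equations over $\sigma$, one for each unknown. The unknowns are ground atoms of the IDBs and of auxiliary predicates, and the coefficients are EDB annotations. Its *size* counts the occurrences of unknowns and coefficients. It is *$\sigma$-equivalent* to a program if the two least fixpoints agree on the program's target IDB.

***Submodular Width.*** A *tree decomposition* $(\mathcal T,\chi)$ of $([\ell],\mathcal E)$ gives each node $v$ of a tree a *bag* $\chi(v)\subseteq[\ell]$. Every edge must lie in a bag, and the bags containing any one variable must form a connected subtree. Let $\mathcal F$ be the set of decompositions in which no bag contains another. These have at most $2^\ell$ nodes, so $\mathcal F$ is finite.

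A *polymatroid* is a monotone function $h:2^{[\ell]}\to\mathbb R$ with $h(\emptyset)=0$ and $h(X)+h(Y)\ge h(X\cap Y)+h(X\cup Y)$. Let $\Gamma$ be the set of polymatroids with $h(J)\le1$ for all $J\in\mathcal E$. The *submodular width* [12] is

$$\mathsf{subw}(\varphi)=\max_{h\in\Gamma}\ \min_{(\mathcal T,\chi)\in\mathcal F}\ \max_{v}\ h(\chi(v)).\tag{1}$$

The width of a program is the largest width of its queries. It is rational, being the largest optimum of finitely many rational linear programs. We need this only to compute an integer parameter of the algorithm.

***Computational Model.*** The program is fixed, $m$ is the number of input tuples, and $n=|A|$. We use the word RAM, and $\widetilde O$ suppresses factors polylogarithmic in the input size.

## 3 Framework and Main Results

We prove the main grounding theorem of [14].

**Theorem 3.1 (Zhao et al.).** *Let $P$ be a Datalog program over a dioid $\sigma$, with IDB arities at most $k$ (where $k\ge1$) and submodular width $w$. On an input of size $m$ with active domain size $n$, a $\sigma$-equivalent grounding can be constructed in time and size $\widetilde O\big(n^{k-1}(m^{w}+n^{kw})\big)$.*

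The construction has two phases.

***Covering the Join.*** The first phase ignores the semiring. It computes a small set $B$ of tuples with which to instantiate the bags.

**Lemma 3.2 (Covering Lemma).** *Fix a hypergraph $([\ell],\mathcal E)$ and a rational $w\ge1$. Given an integer $N\ge2$ and relations $R_J\subseteq A^J$ of size at most $N$, for $J\in\mathcal E$, one can compute in time $\widetilde O(N^w)$ a set $B$ of $\widetilde O(N^w)$ tuples over subsets of $[\ell]$ with the following property. For every $t$ in the join there is an $h\in\Gamma$ such that*

$$h(X)\le w\quad\Longrightarrow\quad t_X\in B\qquad\text{for all }X\subseteq[\ell].$$

This lemma takes the place of PANDA. We prove it in Section 4.

***Writing the Equations.*** The second phase, in Section 5, writes out the usual dynamic program for each tree decomposition, restricted to $B$. By (1) and the lemma, every join tuple is counted by some decomposition. By idempotence, it does not matter how many count it.

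## 4 Covering the Join

### 4.1 The Algorithm

Set

$$r=C\lceil\log N\rceil,\qquad K=N\,r^{\ell^2+1},\qquad S=\lfloor K^w\rfloor+1.$$

Let $M$ be the constant $(2|\mathcal E|+1)\exp(2\cdot4^\ell)$. Choose the integer constant $C$ so large that, for all $N\ge2$,

$$r\ge M\qquad\text{and}\qquad r>2^\ell\big(1+\log(rS)\big).\tag{2}$$

This is possible because $\log(rS)=O(\log N+\log C)$, with an implied constant depending only on $\ell$ and $w$. Note that $N\le S=\widetilde O(N^w)$.

The algorithm keeps a nonnegative integer *weight* $p(a)$ for every tuple $a$ over every subset of $[\ell]$. Weights never decrease.

> **Algorithm 1: Covering by weights**
>
> 1. Give weight $S$ to $()$, weight $\lceil S/N\rceil$ to every other tuple that lies in some $R_J$, and weight $0$ to the rest.
> 2. Repeat for $r$ rounds. Let $q$ be a copy of $p$ taken at the start of the round. For every ordered pair $X,Y\subseteq[\ell]$ and every tuple $c$ over $X\cap Y$, let $s$ be the sum of $q(b)$ over all $b\in A^Y$ that extend $c$. If $s>0$:
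>    - *(Project)* Add $\lfloor s/r\rfloor$ to $p(c)$.
>    - *(Join)* For all $a\in A^X$ and $b\in A^Y$ that extend $c$, add $\lfloor q(a)\,q(b)/(rs)\rfloor$ to $p(a\bowtie b)$.
> 3. Return $B=\{a:p(a)>0\}$.

**Example 4.1.** For intuition only, consider the 4-cycle with edges $12,23,34,41$ and $w=3/2$, and ignore logarithmic factors. Each input tuple starts with weight $\sqrt N$. Suppose that a value $c$ of $x_2$ has degree $d$ in $R_{23}$. The pair $(\{1,2\},\{2,3\})$ gives weight $\sqrt N/d$ to each path through $c$, and weight $d\sqrt N$ to $c$ itself. If $d\le\sqrt N$, the paths survive the rounding. Otherwise $c$ gains weight at least $N$, enough to be joined with all of $R_{34}$ and all of $R_{41}$ in the next round. Rounding thus reproduces the heavy/light split of [7].

### 4.2 Size and Running Time

**Lemma 4.2.** *The total weight never exceeds $MS$. Hence $|B|\le MS$. Algorithm 1 can be implemented in time $O(S\log^2N)$.*

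*Proof.* Since $S\ge N$, the initial total is at most $(2|\mathcal E|+1)S$. Fix a round and a pair $(X,Y)$, and let $W$ be the total of $q$. The Project steps add at most $W/r$, because each $b$ extends only one $c$. In the Join steps, $a$ determines $c$, and the matching values $q(b)$ sum to $s$. The steps involving $a$ therefore add at most $q(a)/r$, and all Join steps together add at most $W/r$. There are $4^\ell$ pairs, so the $r$ rounds multiply the total by at most

$$(1+2\cdot4^\ell/r)^r\le\exp(2\cdot4^\ell).$$

Store only the tuples of positive weight, in a balanced search tree. There are at most $MS$ of them, and all numbers have $O(\log N)$ bits. To process $(X,Y)$, sort the stored tuples over $Y$ into groups by their projection $c$, in decreasing order of $q$ within each group. This gives the sums $s$. For each stored $a$ over $X$, find its group and scan it until the amount to be added rounds to $0$. Every earlier step of the scan raises the total weight by at least $1$, so all the scans take $O(S)$ steps. A pair thus costs $O(S\log N)$ time in each of the $r$ rounds. ∎

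### 4.3 A Polymatroid for Each Tuple

**Lemma 4.3.** *For every $t\in A^{[\ell]}$ there is a round whose starting weights $q$ satisfy the following, where $f(X)=\max\{1,q(t_X)\}$:*

$$f(Y)\le r\,f(X)\qquad\text{for all }X\subseteq Y,\tag{3}$$

$$f(X)\,f(Y)\le r^2f(X\cap Y)\,f(X\cup Y)\qquad\text{for all }X,Y.\tag{4}$$

*Proof.* Each of the $2^\ell$ weights $p(t_X)$ is nondecreasing and at most $MS\le rS$. Its binary length, taken to be $0$ for the number $0$, increases at most $1+\log(rS)$ times. By (2), there is a round in which none of these lengths changes.

If $\lfloor\theta\rfloor$ is added to $p(t_Z)$ in this round, then $\theta<f(Z)$. Otherwise $\lfloor\theta\rfloor\ge f(Z)$, and the round would make a zero weight positive or at least double a positive one.

Suppose that $q(t_Y)>0$. Consider the steps for the pair $(X,Y)$ with $c=t_{X\cap Y}$, $a=t_X$ and $b=t_Y$. They have $s\ge q(t_Y)>0$, and so

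$$s<r\,f(X\cap Y),\qquad\frac{q(t_X)\,q(t_Y)}{s}<r\,f(X\cup Y).\tag{5}$$

The first inequality gives (3) when $q(t_Y)>0$, and (3) is trivial when $q(t_Y)=0$. If $q(t_X)$ and $q(t_Y)$ are both positive, multiplying the two inequalities in (5) gives (4). Otherwise we may assume by symmetry that $f(X)=1$. Then (4) follows from $f(Y)\le r\,f(X\cap Y)$, which is an instance of (3). ∎

*Proof of Lemma 3.2.* Lemma 4.2 gives the time and size bounds. Let $t$ be in the join, and take $f$ from Lemma 4.3. We absorb the factors $r$ with the correction $\delta(X)=\ell^2-(\ell-|X|)^2$, and define

$$g(X)=\log\frac{f(\emptyset)}{f(X)}+\delta(X)\log r.$$

Clearly $g(\emptyset)=0$. If $X\subsetneq Y$, then $\delta(Y)-\delta(X)\ge1$, so $g(X)\le g(Y)$ by (3). If neither of $X,Y$ contains the other, then

$$\delta(X)+\delta(Y)-\delta(X\cap Y)-\delta(X\cup Y)=2\,|X\setminus Y|\,|Y\setminus X|\ge2,$$

so $g(X)+g(Y)\ge g(X\cap Y)+g(X\cup Y)$ by (4). For nested sets this holds with equality. Hence $g$ is a polymatroid.

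We have $S\le f(\emptyset)\le rS$. For $J\in\mathcal E$ we also have $f(J)\ge S/N$, because $t_J\in R_J$. Thus

$$g(J)\le\log(rN)+\ell^2\log r=\log K,$$

and $h=g/\log K$ belongs to $\Gamma$. Finally, if $t_X\notin B$, then $t_X$ has weight $0$ throughout, so $f(X)=1$. This gives $g(X)\ge\log S>w\log K$, that is, $h(X)>w$. ∎

## 5 Grounding of General Datalog

What remains is standard dynamic programming over a tree [4, 13]. The choice of root, which gives the factor $n^{k-1}$ instead of $n^k$, is taken from [14].

*Proof of Theorem 3.1.* A program without variables is already grounded. For any other program, the polymatroid $\min\{|X|,1\}$ shows that $w\ge1$. Put $N=m+n^k$. We perform steps (i) and (ii) for each sum-product query $\varphi(\mathbf x_H)$ of $P$.

*(i) Cover.* For an EDB atom, let $R_J$ be the set of tuples over $J$ that match an input fact. For an IDB atom, let $R_J=A^J$. In both cases $|R_J|\le N$, so Lemma 3.2 gives a set $B$.

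Say that $t\in A^{[\ell]}$ *fits* a decomposition if $t_{\chi(v)}\in B$ for all its nodes $v$. Every $t$ in the join fits some member of $\mathcal F$. Indeed, (1) applied to the polymatroid $h$ of $t$ gives a decomposition with $h(\chi(v))\le w$ for all $v$.

*(ii) Ground each decomposition.* Fix $(\mathcal T,\chi)\in\mathcal F$, and assign each atom to one node whose bag contains its variables. Split $H$ into disjoint sets $H_0$ and $Z$ with $|H_0|\le1$ and $|Z|\le k-1$. Root $\mathcal T$ at a node $\rho$ whose bag contains $H_0$. Let $I_\rho=H_0$, and for $v\ne\rho$ let $I_v$ be the intersection of $\chi(v)$ with the bag of its parent. For $z\in A^Z$ and $c\in A^{I_v}$, define fresh unknowns by

$$U_{v,z}(c)=\bigoplus_b\Big(\bigotimes_{J\text{ assigned to }v}T_J(b_J)\ \otimes\bigotimes_{v'\text{ child of }v}U_{v',z}(b_{I_{v'}})\Big).\tag{6}$$

Here $b$ ranges over the tuples of $B$ over $\chi(v)$ that extend $c$ and agree with $z$ on $\chi(v)\cap Z$.

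Let $V_v$ be the union of the bags in the subtree at $v$. We claim that $U_{v,z}(c)$ is the product of the atoms assigned to that subtree, summed over all tuples over $V_v$ that extend $c$, agree with $z$, and project into $B$ on every bag of the subtree. By connectedness, $V_{v'}\cap\chi(v)=I_{v'}$ for each child $v'$, and the sets $V_{v'}\setminus\chi(v)$ are pairwise disjoint. Such a tuple therefore amounts to a choice of $b$ and, independently for each child, a tuple of the same kind extending $b_{I_{v'}}$. The claim follows by induction and distributivity.

For $u\in A^H$, write $U^{\varphi,\mathcal T}(u)$ for $U_{\rho,u_Z}(u_{H_0})$. At the root, the claim reads

$$U^{\varphi,\mathcal T}(u)=\bigoplus_{t\text{ fits }(\mathcal T,\chi),\ t_H=u}\ \ \bigotimes_{J\in\mathcal E}T_J(t_J).\tag{7}$$

*(iii) Sum.* The grounding $G$ consists of the equations (6) and, for every ground IDB atom $T(u)$, the equation

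$$T(u)=\bigoplus_{\varphi}\ \bigoplus_{(\mathcal T,\chi)}U^{\varphi,\mathcal T}(u).\tag{8}$$

The sums range over the queries in the rule for $T$ and over their decompositions.

*Equivalence.* Give the original IDB atoms arbitrary values $x$. The equations (6) determine the auxiliary unknowns from the leaves up, as a monotone function $\Phi(x)$. A tuple $t$ outside the join has product $\mathbf 0$, because one of its EDB facts is absent. A tuple in the join with $t_H=u$ occurs in (7) for at least one decomposition, by step (i). Since $\oplus$ is idempotent, the inner sum in (8) equals $\varphi(u)$.

Thus the solutions of $G$ are exactly the pairs $(x,\Phi(x))$ in which $x$ is a fixpoint of $P$. Since $\Phi$ is monotone, the least fixpoint of $P$ gives the least solution of $G$.

*Size and time.* Each triple $(z,v,b)$ contributes at most one product, of constant length, to (6). We list these products and sort them by left-hand side. An equation with an empty sum, whose value is $\mathbf 0$, is written only if its unknown is mentioned elsewhere. This takes time and size $\widetilde O(n^{k-1}N^w)$ for each of the constantly many queries and decompositions. Step (i) costs $\widetilde O(N^w)$, and the equations (8) cost $\widetilde O(n^k)$. Since $N^w=O(m^w+n^{kw})$, the theorem follows. ∎

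## 6 Related Work

**Submodular-Width Algorithms.** A Boolean conjunctive query is a nonrecursive program to which Theorem 3.1 applies with $k=1$. Our grounding of it can be evaluated in one bottom-up pass. The proof above therefore also shows that such a query can be answered in time $\widetilde O(N^w)$ on inputs of size $N$. Table 1 compares it with earlier proofs.

*Table 1. Evaluating a fixed Boolean conjunctive query of submodular width $w$.*

| Algorithm | Time | Main ingredients |
|---|---|---|
| PANDA [5] | $\widetilde O(N^w)$ | disjunctive rules, duality, proof sequences, reset lemma, degree partitioning |
| PANDAExpress [6] | $O(N^w\log N)$ | disjunctive rules, duality, proof sequences, reset lemma, sub-probability measures |
| Jaguar [1] | $O(N^{w+\epsilon})$ | recursive partitioning and joins guided by violations of submodularity, truncation lemma |
| Guanaco [2] | $O(N^{w+\epsilon})$ | recursion alternating consistency, degree uniformization and joins; potential function |
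| This paper | $\widetilde O(N^w)$ | one repeated weight update, pigeonhole principle, concave correction |

**Weights on Tuples.** Working with measures on tuples, taking marginals, multiplying by conditionals and discarding small values are ideas of PANDAExpress [6]. Our Project and Join steps are scaled and rounded forms of its operations. There, a proof sequence chooses which operation to apply. The change here is to apply all of them with a small step and to choose a suitable round for each tuple only in the analysis. The estimate in Lemma 4.2 is of the kind familiar from multiplicative weights [8].

**Polymatroids from Data.** Marx [12] introduced the strategy of reading an almost submodular function off the data, capping it, and repairing it with a concave quadratic in $|X|$. Our correction $\delta$ is his device. Polymatroids derived from the data also underlie [1, 2, 9], and Guanaco already needs only the numerical value of the width. In these works a polymatroid describes a whole part of a partitioned instance, whereas ours describes one tuple. Our pigeonhole step plays the role of the potential arguments in [2, 12]. The single-tuple view is analogous to the approximate submodularity of Kolmogorov complexity [11].

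## 7 Conclusion

The submodular-width bound for grounding Datalog over dioids follows from a bound on total weight, the pigeonhole principle, and dynamic programming over trees. We have not optimized the factors that the theorem suppresses. Algorithm 1 takes time $O(N^w(\log N)^{w(\ell^2+1)+2})$, with a large constant depending on the query, so PANDAExpress has the better logarithmic factor. We have also not treated general degree constraints, which Theorem 3.1 does not involve. It would be interesting to obtain either refinement by an equally short argument.

## References

[1] M. Abo Khamis and H. Chen. Jaguar: A primal algorithm for conjunctive query evaluation in submodular-width time. arXiv:2603.13624, 2026.

[2] M. Abo Khamis and H. Chen. Guanaco: A global-uniformity algorithm for near-submodular-width conjunctive query evaluation. arXiv:2610.05440, 2026.

[3] M. Abo Khamis, H. Q. Ngo, R. Pichler, D. Suciu, and Y. R. Wang. Convergence of Datalog over (pre-)semirings. In *PODS*, 2022.

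[4] M. Abo Khamis, H. Q. Ngo, and A. Rudra. FAQ: Questions asked frequently. In *PODS*, 2016.

[5] M. Abo Khamis, H. Q. Ngo, and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In *PODS*, 2017. See also PANDA: Query evaluation in submodular width, arXiv:2402.02001.

[6] M. Abo Khamis, H. Q. Ngo, and D. Suciu. PANDAExpress: A simpler and faster PANDA algorithm. arXiv:2512.10217, 2025.

[7] N. Alon, R. Yuster, and U. Zwick. Finding and counting given length cycles. *Algorithmica* 17(3), 1997.

[8] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing* 8, 2012.

[9] C. Berkholz and N. Schweikardt. Constant delay enumeration with FPT-preprocessing for conjunctive queries of bounded submodular width. In *MFCS*, 2019.

[10] T. J. Green, G. Karvounarakis, and V. Tannen. Provenance semirings. In *PODS*, 2007.

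[11] D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. *J. Comput. Syst. Sci.* 60(2), 2000.

[12] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM* 60(6), 2013.

[13] M. Yannakakis. Algorithms for acyclic database schemes. In *VLDB*, 1981.

[14] H. Zhao, S. Deep, P. Koutris, S. Roy, and V. Tannen. Evaluating Datalog over semirings: A grounding-based approach. arXiv:2403.12436, 2024.
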